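# Exact termination of λ-policy iteration is undecidable for deterministic discounted dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic problems with rational rewards and a fixed rational discount factor, and algorithms that stop when their iterate solves the optimality equation exactly. For every rational λ ∈ (0,1), there is one transition graph on which it is undecidable, given the rewards, whether λ-policy iteration stops. Hence no computable function of the input size bounds the length of the runs that stop. For modified policy iteration of any fixed order at least two, the question is PSPACE-hard, and runs that stop can be exponentially long. For value iteration they are polynomially long. The lower bounds hold for every tie-breaking rule, and they require problems with more than one optimal policy.

*Keywords:* Markov decision process; λ-policy iteration; Modified policy iteration; Undecidability; PSPACE

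## 1. Introduction

Modified policy iteration (MPI) [8] and λ-policy iteration (λPI) [2, Section 2.3.1] interpolate between value iteration (VI) and Howard's policy iteration for discounted Markov decision processes (MDPs). For a fixed discount factor, Howard's algorithm is strongly polynomial (Ye [12]), while VI finds an optimal policy in weakly polynomial time (Tseng [10]) but not in strongly polynomial time (Feinberg and Huang [4]). Feinberg, Huang and Scherrer [5] placed these methods in one scheme, which stops when its iterate solves the optimality equation. Using a deterministic MDP, they showed that VI, MPI and λPI can all need arbitrarily many iterations to select the optimal policy.

This note determines how much worse the three algorithms can be on deterministic MDPs with a fixed discount factor. The time to *select* an optimal policy remains polynomial in the bit-size of the input (Lemma 5). The time to *stop* is a different matter. Many runs never stop, including those in the example of [5], so we ask which runs stop and how long they can last. The three algorithms behave alike in [5], but here they separate.

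| Algorithm | Length of runs that stop | Deciding whether a run stops |
|---|---|---|
| VI | at most polynomial | polynomial time |
| MPI of order $d\ge2$ | can be exponential | PSPACE-complete (least-index tie-breaking) |
| λPI, rational $0<\lambda<1$ | no computable bound | undecidable |

The closest earlier work is that of Varonka and Watanabe [11], who ask whether VI on a general MDP reaches a given vector exactly. They prove decidability in dimension two, for targets other than the fixed point, and for initial vectors comparable with the target. Balaji et al. [1] simulate counter programs by VI to show that finite-horizon optimization is EXPTIME-complete, using random transitions to perform addition. Fearnley and Savani [3] prove PSPACE-completeness of predicting policy iteration with Dantzig's rule. Zhong and Ye [13] give an exponential lower bound for Howard's algorithm on deterministic MDPs, with a discount factor that depends on the instance. We know of no earlier undecidability or PSPACE-hardness result for the termination of λPI or MPI.

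Simulating machines by piecewise affine maps is a classical idea [6]. On deterministic MDPs, however, VI only copies and rescales its errors, so hardness cannot be inherited from it. Our constructions use the partial evaluation step, in which a successor is chosen for its current value but contributes a different one. They must also erase all of their own data when the simulated machine halts. For λPI this is achieved by a self-reproducing wave, which supplies the constants of the computation and which the computation can switch off.

## 2. Exact termination of optimistic policy iteration

Section 2.1 fixes the model. Section 2.2 gives the algorithms and the results, whose proofs are in Section 3.

### 2.1. Deterministic discounted-reward problems

A deterministic MDP is a directed graph with $n$ states and $m$ arcs, the actions, with at least one arc leaving each state. An arc from $x$ to a *successor* $y$ has a rational reward $r(x,y)$. Let $L$ be the total bit-size of these data. The discount factor $\beta\in(0,1)$ is rational and fixed throughout.

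A policy $\phi$ selects one arc at each state $x$. We write $\phi(x)$ for its endpoint and $\phi^i$ for the $i$-fold composition of this map. Put
$$T_\phi V(x)=r(x,\phi(x))+\beta V(\phi(x)),\qquad TV(x)=\max_\phi T_\phi V(x).$$
The optimal value $v^*$ is the unique fixed point of $T$. An arc is *conserving* if $r(x,y)+\beta v^*(y)=v^*(x)$. A policy is optimal exactly when all its arcs are conserving, and in that case
$$T_\phi V-v^*=\beta\,(V-v^*)\circ\phi. \tag{1}$$

### 2.2. The algorithms

The following is the scheme of [5], started at zero, with the same evaluation rule in every iteration. Arithmetic is exact.

**Algorithm 1.** Let $N$ be a random positive integer and let $V_0=0$. In iteration $j=1,2,\dots$, choose a *greedy* policy $\phi_j$, that is, one with $T_{\phi_j}V_{j-1}=TV_{j-1}$. Stop if $V_{j-1}=TV_{j-1}$. Otherwise set $V_j=E[T_{\phi_j}^NV_{j-1}]$.

VI is the case $N=1$, MPI of order $d$ is the case $N=d$, and λPI is the case $P\{N=i\}=(1-\lambda)\lambda^{i-1}$.

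**Theorem 1.** *For every rational $\lambda\in(0,1)$ there is a finite graph on which it is undecidable, given rational rewards, whether λPI stops. This holds for every tie-breaking rule.*

**Corollary 2.** *On that graph, no computable function of $L$ bounds the number of iterations in the runs of λPI that stop.*

**Theorem 3.** *Fix $d\ge2$. For every tie-breaking rule, it is PSPACE-hard to decide whether MPI of order $d$ stops on a deterministic MDP, and there is a family of such MDPs on which it stops only after $2^{\Omega(m)}$ iterations. Both statements hold with rewards from a fixed finite set. If ties go to the action of least index, the problem is PSPACE-complete.*

**Proposition 4.** *A run of Algorithm 1 on a deterministic MDP that stops does so within a number of iterations polynomial in $L$, provided that (a) the algorithm is VI, or (b) the optimal policy is unique. In particular, termination of VI on deterministic MDPs is decidable in polynomial time.*

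Every policy is optimal in the examples behind Theorems 1 and 3. Thus these theorems concern the stopping test, and not the difficulty of finding an optimal policy. By part (b), some such degeneracy is necessary.

## 3. Proofs

### 3.1. Upper bounds and a normal form

The first lemma is the usual turnpike argument [9,10], combined with monotone convergence as in [8].

**Lemma 5.** *There is a number $J$, polynomially bounded in $L$, such that for $j\ge J$ every policy that is greedy for $V_j$ is optimal.*

**Proof.** Let $R=\max|r|/(1-\beta)$. Starting from $\tilde V_0=-R$ changes each iterate by a constant, and so leaves the greedy policies unchanged. We have $T\tilde V_0\ge\tilde V_0$.

Suppose $T\tilde V_j\ge\tilde V_j$, and let $\phi=\phi_{j+1}$. Then $T_\phi^i\tilde V_j$ is nondecreasing in $i$ and bounded by $v^*$. Hence $T\tilde V_j\le\tilde V_{j+1}\le v^*$ and $T\tilde V_{j+1}\ge T_\phi\tilde V_{j+1}\ge\tilde V_{j+1}$. By induction, $0\le v^*-\tilde V_j\le2R\beta^j$.

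If all arcs are conserving, take $J=0$. Otherwise let $\delta$ be the least positive value of $v^*(x)-r(x,y)-\beta v^*(y)$. Only conserving arcs are greedy once $2R\beta^j<\delta$. Since $v^*$ solves a rational linear system of polynomial size, $\log(R/\delta)$ is polynomially bounded. □

**Proof of Proposition 4.** In case (b), Lemma 5 and (1) give $V_{j+1}-v^*=Q(V_j-v^*)$ for $j\ge J$, with a fixed $n\times n$ matrix $Q$. A vector annihilated by some power of $Q$ is annihilated by $Q^n$.

In case (a), delete the arcs that are not conserving and put $U_t=\beta^{-t}(V_{J+t}-v^*)$. Then $U_t(x)$ is the maximum of $U_0$ over the set $R_t(x)$ of endpoints of walks of length $t$ from $x$. Suppose $U_t=0$ for all large $t$.

If $x$ lies on a cycle of length $\ell\le n$, the sets $R_{i\ell}(x)$ increase with $i$, and each determines the next. They are therefore constant for $i\ge n-1$. So $U_t(x)$ is periodic, and hence zero, for $t\ge n^2-n$. Every walk meets a state lying on a cycle within $n-1$ steps, so $U_{n^2}=0$. It thus suffices to perform $J+n^2+1$ iterations, which takes polynomial time. □

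For the lower bounds we specify a graph and a rational vector $U_0$, and set
$$r(x,y)=\beta U_0(y)-U_0(x).$$
Then $v^*=-U_0$ and every arc is conserving. By (1), $V_t-v^*$ is a positive multiple of the vector $U_t$ generated as follows. At time $t$, each state $x$ selects a successor $\phi(x)$ that maximizes $U_t$. Then
$$U_{t+1}=U_t\circ\phi^d\qquad\text{for MPI}, \tag{2}$$
$$U_{t+1}=\sum_{i\ge1}\gamma^i\,U_t\circ\phi^i,\quad\gamma:=\lambda\beta,\qquad\text{for λPI}. \tag{3}$$
The algorithm stops if and only if $U_t=0$ for some $t$.

### 3.2. Modified policy iteration

Consider a deterministic Turing machine confined to $k$ tape cells. Encode its configuration by $O(k)$ bits, so that each bit of the next configuration depends on $O(1)$ current bits, and one bit signals acceptance.

We express one step by two layers of NOR gates. Let $\mathcal B$ contain one gate for each bit and one for its negation. Write the next value of each of these literals in conjunctive normal form. For each clause, let $\mathcal A$ contain a gate whose inputs are the literals of the clause. The inputs of a gate in $\mathcal B$ are the gates of its clauses. Updating $\mathcal A$ and then $\mathcal B$ performs one step.

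Let $h\in\mathcal B$ be the acceptance bit. Add to $\mathcal A$ a gate $h'$ whose only input is the negation of $h$.

**Example 1.** The states are the gates and eight further states, with these arcs:

- each gate has arcs to its inputs;
- each gate in $\mathcal A$ has an arc to $c_0$, and each gate in $\mathcal B$ has an arc to $c_2$;
- there are cycles $c_0\to c_1\to c_2\to c_3\to c_0$ and $p_0\to p_1\to p_0$;
- $c_1$, $c_3$ and $p_1$ have arcs to $z$;
- $z$ has arcs to $z$ and $w$, and $w$ has arcs to $p_0$, $h$ and $h'$.

Represent *true* by $0$ and *false* by $-2$. Let $U_0$ encode the initial configuration on $\mathcal B$ and equal $-4$ on $\mathcal A$. The remaining initial values are
$$(c_0,c_1,c_2,c_3)=(-1,0,-2,-4),\quad(p_0,p_1)=(-1,-4),\quad z=-3,\quad w=-4.\qquad\square$$

**Proof of Theorem 3.** First let $d=2$. Consider an even time before acceptance, at which the values have the form just described.

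A gate in $\mathcal B$ walks to $c_2$ and then $c_3$, and receives $-4$. A gate in $\mathcal A$ with a true input walks to such an input and then to $c_2$, and receives $-2$. A gate in $\mathcal A$ with no true input walks to $c_0$ and then $c_1$, and receives $0$. Thus the gates in $\mathcal A$ compute NOR.

The values on the four-cycle rotate by two places, and those of $p_0,p_1,z,w$ are unchanged. At the next time the same argument applies with $\mathcal A$ and $\mathcal B$ exchanged. Two iterations therefore simulate one step. If the machine never accepts, $U_t$ never vanishes.

Suppose $h$ is first true at the even time $t$. Then $w$ walks to $h$ and $c_2$, so $U_{t+1}(w)=-2$. Also $U_{t+1}(h')=0$. Next, $z$ walks to $w$ and $h'$, so $U_{t+2}(z)=0$. At time $t+2$ the states $c_1,c_3,p_1,z$ all select $z$, so $U_{t+3}$ vanishes at $z$ and on both cycles. Every state now has a successor with the maximal value $0$, and hence $U_{t+4}=0$.

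At every time in this run, all greedy two-step walks from a given state end at the same value. Tie-breaking is therefore irrelevant.

For $d>2$, replace each state $x$ by $(x,0),\dots,(x,d-1)$, all with initial value $U_0(x)$. Replace each arc $x\to y$ by $(x,0)\to(y,1)$ and $(x,d-1)\to(y,0)$. Add the arcs $(x,i)\to(x,i+1)$ for $1\le i\le d-2$. As long as the values do not depend on $i$, a greedy $d$-step walk projects to a greedy two-step walk. By induction, the run reproduces the one for $d=2$.

This proves PSPACE-hardness, with at most 25 different rewards. For a fixed machine, $m=O(k)$. A machine that counts to $2^k$ and then accepts gives the exponential bound.

Finally, take any deterministic MDP and the least-index rule. Both $V_J$ and $v^*$ are computable in polynomial time. By Lemma 5 and (1), each vector $\beta^{-dt}(V_{J+t}-v^*)$ determines the next, and its entries are among those of $V_J-v^*$. There are at most $n^n$ such vectors, so polynomial space suffices to decide whether zero is reached. □

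### 3.3. Selection circuits

We use Minsky's theorem [7] in the following form: there is a two-counter machine $\mathcal M$ for which it is undecidable, given $\nu$, whether $\mathcal M$ halts when started with counters $(\nu,0)$. We assume that it decrements only positive counters, and that after halting it repeats its halting instruction forever.

Fix rationals $0<a'<a\le1$. A *selection circuit* has finitely many gates, arranged in layers indexed by the integers modulo $\Lambda$. Each gate $y$ has an output map $f_y(v)=av+b_y$ with $b_y$ rational. The exceptions are *slow* gates, for which $f_y(v)=a'v$ and $b_y=0$. A gate is either a rational constant or has inputs in the preceding layer. A gate with a slow input has no other input.

At time $t\ge0$, each gate $x$ in layer $t\bmod\Lambda$ has a value $v_t(x)$. The values at time $0$ are given, and nonconstant gates obey
$$v_{t+1}(x)=f_y(v_t(y)),\qquad\text{where $y$ is an input of $x$ of largest value.}$$
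A run is *regular* if all values lie in $[0,2]$, the largest input value is always positive, and all inputs attaining it give the same result.

**Lemma 6.** *For every sufficiently large $\Lambda$ there is a selection circuit, with a gate $\alpha$ in layer $-1$ and $f_\alpha(v)=av-a$, that has the following property. From $\nu$ one can compute rational initial values for which the run is regular and $\alpha$ takes only the values $0$ and $1$. It takes the value $0$ at some time if and only if $\mathcal M$ halts on $\nu$.*

**Proof.** By duplicating gates, we may choose a separate output map for each use of a gate. Write $[y_1,b_1;\dots;y_k,b_k]$ for the gate with value $ay_i+b_i$, where $y_i$ is the largest input. On bits, the gates
$$\mathrm{NOR}(p_1,\dots,p_k)=[p_1,-a;\dots;p_k,-a;\tfrac12,1-\tfrac a2],\qquad \mathrm{COPY}(p)=[p,1-a;\tfrac12,-\tfrac a2]$$
do what their names say. So every Boolean function has a layered circuit.

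Let $u,w\in(0,\frac14]$. One layer can turn $u$ into $au$ or into $a'u$. We need two more operations.

*Comparison.* If $w>u$, the gate $[w,1;u,0]$ has a value in $(1,\frac54]$, and applying the NOR gate to it gives a value in $(0,\frac14]$. If $w<u$, its value is in $(0,\frac14]$, and the NOR gate gives $1$. A second NOR gate therefore returns exactly $1$ if $w>u$ and exactly $0$ if $w<u$.

*Choice.* For a bit $p$, the gate
$$\big[\,[u,0;p,-a],0;\ [w,0;1-p,-a],0\,\big]$$
has value $a^2u$ if $p=0$ and $a^2w$ if $p=1$.

Fix a rational $\omega\in(1,a/a')$. Represent a counter value $k$ by a pair $u,w\in(0,\frac14]$ with $w/u=\omega(a/a')^{k-1}$. Then $w<u$ if $k=0$, and $w>u$ otherwise.

Layer $0$ holds two such pairs and the bits of the current instruction. One pass through the layers tests both counters and computes the next instruction. It multiplies each of the four numbers by $a^\Lambda$, except that a choice gate substitutes the factor $a^{\Lambda-1}a'$ for $u$ in an increment, and for $w$ in a decrement. The four numbers stay in $(0,\frac14]$.

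COPY gates and gates $[u,0]$ pad the circuit to any large depth. Let $\alpha$ be the bit saying that the current instruction is not the halting instruction. Each gate used meets the conditions for regularity. □

### 3.4. λ-policy iteration

Since $\gamma<1$, the vector (3) is the unique solution of
$$U_{t+1}(x)=\gamma\big(U_t(\phi(x))+U_{t+1}(\phi(x))\big)\quad\text{for all }x. \tag{4}$$

**Lemma 7.** *Suppose every state has a path to a state $o$ whose only arc is a loop. If $U_t\le0$ and $U_t(o)=0$, then $U_{t+n}=0$.*

**Proof.** By (3), all later vectors are nonpositive and vanish at $o$. For $s>t$, let $Z_s$ be the zero set of $U_s$. If $x\in Z_s$, then $U_{s-1}$ vanishes at $\phi(x),\phi^2(x),\dots$, where $\phi$ is the policy used at time $s-1$. Hence $\phi(x)\in Z_s$.

So each state of $Z_s$ has a successor in $Z_s$. At time $s$, a greedy walk from any state with a successor in $Z_s$ therefore enters $Z_s$ at once and stays there. Every such state belongs to $Z_{s+1}$. It follows that $Z_{t+1+i}$ contains all states within distance $i$ of $o$. □

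We shall write down a trajectory $(\bar U_t)_{t\in\mathbb Z}$ and verify it locally. Say that at time $t$ a state $y$ *bids* $\bar U_t(y)$ and *pays* $\gamma(\bar U_t(y)+\bar U_{t+1}(y))$. By uniqueness in (4), the run started at $\bar U_0$ follows $\bar U$ under every tie-breaking rule, as long as
$$\text{every successor of $x$ with the highest bid at time $t$ pays }\bar U_{t+1}(x),\ \text{ for all }x. \tag{5}$$

The *signal* of $x$ is the formal series $\sum_t\bar U_t(x)D^t$. A *line* of length $i\ge0$ is a path $x^i\to\dots\to x^1\to x^0$ in which only the *head* $x^0$ has other outgoing arcs. We call $x^i$ its *end*. We prescribe signals only for heads, and give $x^k$ the signal of $x^0$ multiplied by $\gamma^k(1+D)^k$. Then (5) holds at all states of a line other than the head.

Put
$$\kappa=3\gamma^9,\qquad a_i=(i+1)\gamma^{i+1}/\kappa .$$
Choose $h\ge8$ so large that $a_{h+1}<a_h\le1$. Apply Lemma 6 with $a=a_h$, $a'=a_{h+1}$ and $\Lambda\ge h+3$.

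The *phase* of a time is its residue modulo $\Lambda$. A head has *pulse $\pi_s(D)$ in phase $\ell$* if its signal is $\sum_{s\equiv\ell}\kappa^sD^s\pi_s(D)$. By the choice of $\Lambda$, successive pulses will not overlap at any state.

**Example 2.** The graph has five kinds of parts. We check (5) for $t\ge0$ as each is introduced.

*(a) Generators.* A generator of rational amplitude $c>0$ consists of one line $g_\ell^8\to\dots\to g_\ell^0$ for each phase $\ell$. The head $g_\ell^0$ has pulse $c(1-6D)$ in phase $\ell$. The successors of $g_{\ell+1}^0$ are $g_\ell^8$ and all $g_k^5$ with $k\notin\{\ell,\ell+1\}$.

For $i\le8$, the polynomial $(1-6D)(1+D)^i$ begins with $1+(i-6)D$. Its other coefficients are $\binom ik-6\binom i{k-1}\le0$, for $k\ge2$. Consequently $g_\ell^0$, $g_\ell^5$ and $g_\ell^6$ have positive bids exactly at the times $t\equiv\ell$. At those times they pay, respectively,
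$$-5\gamma c\kappa^t,\qquad0,\qquad\gamma^7c\kappa^t. \tag{6}$$

For $i=8$ the polynomial begins with $1+2D-20D^2$. So $g_\ell^8$ has positive bids exactly at the times $t$ and $t+1$ with $t\equiv\ell$. At those times it pays
$$3\gamma^9c\kappa^t=c\kappa^{t+1}\qquad\text{and}\qquad-18\gamma^9c\kappa^t=-6c\kappa^{t+1}.$$
In these two phases it is the only positive bidder for $g_{\ell+1}^0$, and its payments form the required pulse. In any other phase $k$, the only positive bidder is $g_k^5$, which pays $0$. Thus (5) holds.

*(b) Weak sources.* Let $q$ be rational and let $\ell$ be a phase. By (6), a generator of suitable amplitude contains a state whose bid is positive exactly at the times $t\equiv\ell$, and which then pays $q\kappa^{t+1}$. Call this state a *weak $(q,\ell)$-source*. We add a new generator whenever such a source is needed.

*(c) Strong sources.* Let $B>0$ be the constant fixed in (d). A *strong $(q,\ell)$-source*, where $q\kappa/\gamma\le B$, is a line of length $0$ with pulse $B+(q\kappa/\gamma-B)D$ in phase $\ell$. Its successors are one weak source for each phase, chosen to pay the required next value. Exactly one of them has a positive bid at each time, so (5) holds.

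At the times $t\equiv\ell$, the strong source bids $B\kappa^t$ and pays $q\kappa^{t+1}$. At all other times its bid is nonpositive.

*(d) Gates.* A gate $x$ in layer $\ell$ becomes a line of length $i$, where $i=h+1$ for slow gates and $i=h$ otherwise. Its head has the pulse
$$v_s(x)+\hat b_xD\quad\text{in phase }\ell,\qquad\hat b_x=\kappa b_x/\gamma^{i+1}.$$
For $s<0$ we set $v_s(x)=1$. At a time $s\equiv\ell$, the end of the line bids $\gamma^i\kappa^sv_s(x)$ and pays
$$\gamma^{i+1}\kappa^s\big((i+1)v_s(x)+\hat b_x\big)=\kappa^{s+1}f_x(v_s(x)). \tag{7}$$

The successors of the head are:

- the ends of the lines of its inputs or, if $x$ is the constant $v$, a strong $(v,\ell-1)$-source;
- a strong $(\hat b_x/\kappa,\ell)$-source;
- a strong $(0,k)$-source for each $k\notin\{\ell-1,\ell\}$.

Choose a rational $B$ that is at least $q\kappa/\gamma$ for each $q$ in this list, and such that $|\bar U_t|<B\kappa^t$ on all gate lines at all times. Gate values lie in $[0,2]$, so $B$ can be chosen independently of $\nu$.

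In a phase for which the head has a strong source, that source is the unique highest bidder and pays the required amount. The remaining case is a nonconstant gate in phase $\ell-1$. Its input lines have equal lengths, so their bids are ordered as their gate values. Regularity and (7) then give (5).

*(e) The switch.* Call all states introduced so far, together with the sources used below and their generators, *ordinary*. There is an $M\ge B$, independent of $\nu$, such that $|\bar U_t|\le M\kappa^t$ on the ordinary states. Put $\eta=\gamma^h/(2\kappa)$ and $H=h+1$, and choose a rational $C$ with
$$C>\eta,\qquad\gamma^{H+2}C>HM. \tag{8}$$
The sources used below do not depend on $C$, so this choice is not circular. Add a generator of amplitude $C$, with states $G_\ell^i$, and two lines $e$ and $z$ of length $0$.

The state $e$ has pulse $\eta D^{-1}+C-6CD$ in phase $0$. Its successors are $G_{-1}^8$, a weak $(\gamma^h/2,-2)$-source, and a weak $(0,k)$-source for each $k\notin\{-2,-1,0\}$. In each phase exactly one successor has a positive bid, and by (a) and (b) it pays the required amount.

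The state $z$ has the pulse
$$\gamma(C+\eta)\big(1-v_{s-1}(\alpha)\big)-5\gamma CD\quad\text{in phase }0.$$
Its successors are $e$, the end of the line of $\alpha$, and a strong $(0,k)$-source for each $k\notin\{-1,0\}$.

Let $s\equiv0$. At time $s-1$, the state $e$ bids $\frac12\gamma^h\kappa^{s-1}$, and the line of $\alpha$ bids $v_{s-1}(\alpha)\gamma^h\kappa^{s-1}$. If $v_{s-1}(\alpha)=1$, the latter wins and pays $0$ by (7). Otherwise $e$ wins and pays $\gamma(C+\eta)\kappa^s$. At time $s$, the state $e$ wins because $C>B$, and it pays $-5\gamma C\kappa^s$. In all other phases a strong source wins and pays $0$. Thus (5) holds at $z$.

To complete the graph, add a state $o$ with a loop and signal $0$, and the following *extra arcs*:

- an arc to $o$ from every head;
- an arc to $z$ from every ordinary head and from $G_1^0$.

The graph does not depend on $\nu$. The vector $U_0=\bar U_0$ is rational and computable from $\nu$. □

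**Proof of Theorem 1.** We verified (5) without the extra arcs, and at every head the highest bid was always positive. Hence no extra arc is greedy while the value of $z$ is nonpositive.

If $\mathcal M$ does not halt on $\nu$, then $\alpha$ always has value $1$, so $z$ is never positive. The run follows $\bar U$ forever. The generators never vanish, and λPI does not stop.

Suppose $\mathcal M$ halts. Let $\tau\equiv0$ be the first time with $v_{\tau-1}(\alpha)=0$. Then $U_t=\bar U_t$ for $0\le t\le\tau$. We show that $U_{\tau+2}\le0$.

At time $\tau$, the state $z$ bids more than $\gamma C\kappa^\tau$. By (8), this exceeds every ordinary bid. It also exceeds the bid $\gamma^8C\kappa^\tau$ of $G_0^8$. So every head with an arc to $z$ selects it.

Let $Y$ consist of $e$, $z$, $o$ and the states $G_\ell^i$ with $\ell\ne1$. These states make the selections described in Example 2. Specifically, $z$ selects $e$, both $e$ and $G_0^0$ select $G_{-1}^8$, and the other heads in $Y$ select $G_0^5$. The policy maps $Y$ into itself, so uniqueness in (4) gives $U_{\tau+1}=\bar U_{\tau+1}$ on $Y$.

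Every head outside $Y$ therefore receives
$$\gamma\big(U_\tau(z)+U_{\tau+1}(z)\big)=-\gamma^2(4C-\eta)\kappa^\tau\le-3\gamma^2C\kappa^\tau .$$
Along its line, (4) gives
$$U_{\tau+1}(x^i)=\sum_{k=1}^i\gamma^kU_\tau(x^{i-k})+\gamma^iU_{\tau+1}(x^0).$$
On an ordinary line this is at most $(HM-3\gamma^{H+2}C)\kappa^\tau$, which is negative by (8). On the line of $G_1^0$ it is negative because $U_\tau\le0$ there.

On $Y$, the prescribed signals are nonpositive at time $\tau+1$, except on the line of $G_0^0$. There
$$U_{\tau+1}(G_0^i)=C\kappa^\tau\gamma^i(i-6),\qquad0\le i\le8 .$$

Now compute $U_{\tau+2}$ from (3). A walk that is at $G_0^i$ at step $p\ge1$ must continue through $G_0^{i-1},\dots,G_0^0$. This passage contributes
$$C\kappa^\tau\gamma^{p+i}\sum_{k=0}^i(k-6)=C\kappa^\tau\gamma^{p+i}\,\frac{(i+1)(i-12)}2<0 .$$
The visits of the walk to this line split into such passages, and all other terms of (3) are nonpositive. Hence $U_{\tau+2}\le0$, whichever policy is chosen. Every state has a path to $o$, so Lemma 7 shows that λPI stops.

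Thus, under every tie-breaking rule, λPI stops if and only if $\mathcal M$ halts on $\nu$. □

**Proof of Corollary 2.** If $\mathcal M$ halts on $\nu$, the corresponding run stops, and it lasts at least $\tau$ iterations. The number $\tau$ is at least the number of steps that $\mathcal M$ takes to halt. The rewards are computable from $\nu$, so a computable bound in terms of $L$ would give a computable bound on the halting time of $\mathcal M$. This contradicts Minsky's theorem. □
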